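# Randomized Rounding of Losses for Faster Accelerated ERM on Sparse Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mathbf A\in\mathbb R^{n\times d}$ have rows $a_i$ with at most $s$ non-zero entries, and let $\psi_1,\dots,\psi_n$ be arbitrary smooth convex losses. We show how to minimize $\sum_i\psi_i(a_i^\top x)$, with or without a ridge term, to relative accuracy $\epsilon$ in time
$$\widetilde O\Big(\big(n+\sqrt{d\,\kappa_{\rm sum}}+n^{2/3}(s\,\kappa_{\rm col})^{1/3}\big)\cdot s\cdot\log\epsilon^{-1}\Big).$$
Here $\kappa_{\rm sum}$ is the total condition number, and $\kappa_{\rm col}=\kappa_{\rm sum}$ when the columns of $\mathbf A$ have equal norms. Accelerated variance reduction takes time $\widetilde O((n+\sqrt{n\kappa_{\rm sum}})s\log\epsilon^{-1})$. For equal column norms we improve on this polynomially whenever $d\ll n\ll\kappa_{\rm sum}/s^2$. Once $\kappa_{\rm sum}\ge s^2n^4/d^3$, we match the bound that Agarwal et al. obtained for least squares.

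The algorithm rounds each loss to a random convex function that is affine except on a few short intervals. At every relevant point, only $\widetilde O(d)$ rounded losses are curved. We minimize their sum with an accelerated method whose iterates are predictable enough that most rows are rarely read.

## 1 Introduction

Logistic regression, support vector machines and robust regression all minimize a sum of convex functions of the linear forms $a_i^\top x$. On large sparse data, neither $nd$ nor $d^2$ operations may be affordable, and the methods of choice touch only the non-zero entries of $\mathbf A$. We give a faster method of this kind for the following problem.

**Definition 1 (The ERM Problem).** Let $\mathbf A\in\mathbb R^{n\times d}$, $n\ge d$, have rows $a_1,\dots,a_n$. Let each $\psi_i:\mathbb R\to\mathbb R$ be convex and $1$-smooth, meaning that $\psi_i'$ is $1$-Lipschitz. The task is to minimize
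$$F(x)=\sum_{i\in[n]}\psi_i(a_i^\top x)+\frac{\lambda}{2}\|x\|^2 .$$
We are given $\mu>0$ with $0\le\lambda\le\mu$ and $F(x)-\min F\ge\frac\mu2\operatorname{dist}(x,\operatorname{argmin}F)^2$ for all $x$. This holds, in particular, if $F$ is $\mu$-strongly convex.

**Definition 2 (ERM Algorithm).** A *$\mathcal T$-time ERM algorithm* takes $x_0$ and $\epsilon\in(0,\frac12)$ and runs in time $O(\mathcal T\log\epsilon^{-1})$. With high probability it returns $x$ with $F(x)-\min F\le\epsilon\,(F(x_0)-\min F)$. We count exact real operations, and evaluating $\psi_i$ or $\psi_i'$ is one operation.

**Definition 3 (Regularity Parameters).** Each row of $\mathbf A$ has at most $s$ non-zero entries, and
$$\kappa_{\rm sum}=\frac{\|\mathbf A\|_F^2}{\mu},\qquad \kappa_{\rm col}=\frac{d\,\max_j\|\mathbf A_{:j}\|^2}{\mu}.$$
The features are *standardized* if all columns have the same norm. In that case $\kappa_{\rm col}=\kappa_{\rm sum}$.

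### 1.1 Previous Results

Accelerated stochastic methods [SZ16, FGKS15, LMH15, All17] give the following bound.

**Theorem 4 (Previous Best Running Time).** There is an $\widetilde O((n+\sqrt{n\kappa_{\rm sum}})s)$-time ERM algorithm.

This number of component queries is optimal for black-box finite sums in high dimension [WS16]. Agarwal, Kakade, Kidambi, Lee, Netrapalli and Sidford [AKK+17] showed that least squares can nevertheless be solved in time $\widetilde O((n+\sqrt{d\kappa_{\rm sum}})s)$. For losses with $1/M\le\psi_i''\le M$ they obtained
$$\widetilde O\big((n+dM^5+M^3\sqrt{d\kappa_0})\,s\big),\qquad \kappa_0=\|\mathbf A\|_F^2/\lambda_{\min}(\mathbf A^\top\mathbf A).$$
They asked for a better dependence on $M$ and for a broader class of problems. The logistic, Huber and squared hinge losses have no finite $M$.

Row sampling alone does not reach general losses. Sums of symmetric losses with regular growth can be sparsified, but sums of asymmetric losses in general cannot [JLLS24]. Interior point methods solve sufficiently tall problems in time $\widetilde O(nd)$ [BLSS20, LPT+25], which is nearly linear only for dense data. Faster interior point methods are known for $s=2$ [TS26].

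### 1.2 Our Results

**Theorem 5 (Improved ERM Running Time).** There is a $\mathcal T$-time ERM algorithm with
$$\mathcal T=\widetilde O\Big(\big(n+\sqrt{d\,\kappa_{\rm sum}}+n^{2/3}(s\,\kappa_{\rm col})^{1/3}\big)\,s\Big).$$

The losses need no curvature lower bound, symmetry or third derivative. For standardized features and $\kappa_{\rm sum}\ge ns^2$, the gain over Theorem 4 is, up to logarithms,
$$\min\Big\{\sqrt{n/d},\ \big(\kappa_{\rm sum}/(ns^2)\big)^{1/6}\Big\}.$$
When $\kappa_{\rm sum}\ge s^2n^4/d^3$, the running time equals the least squares bound of [AKK+17]. For example, take $s=\widetilde O(1)$, $n=d^{5/4}$ and $\kappa_{\rm sum}=d^2$. Logistic regression then takes time $\widetilde O(d^{3/2})$ in place of $\widetilde O(d^{13/8})$, while $nd=d^{9/4}$.

For the losses of [AKK+17], dividing by $M$ gives $\kappa_{\rm sum}=M^2\kappa_0$. Our square-root term is therefore $M\sqrt{d\kappa_0}$, and the term $dM^5$ is replaced by the cube-root term. Their bound remains preferable when $M$ is small.

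Theorem 5 also applies to the hinge and absolute losses.

**Corollary 6 (Lipschitz Losses).** Let $f(x)=\frac1n\sum_i\psi_i(a_i^\top x)$, where each $\psi_i$ is convex and $1$-Lipschitz and has a constant-time proximal map. Suppose $\|\mathbf A_{:j}\|^2\le n/d$ for all $j$. With high probability we can find $x$ with $f(x)\le\min_{\|u\|\le1}f(u)+\epsilon$ in time
$$\widetilde O\big((n+\sqrt d/\epsilon+n^{2/3}s^{1/3}\epsilon^{-2/3})\,s\big).$$

The corresponding bound from Theorem 4 is $\widetilde O((n+\sqrt n/\epsilon)s)$.

We do not obtain the least squares bound in every regime. Whether the cube-root term can be removed, or $\kappa_{\rm col}$ replaced by $\kappa_{\rm sum}$ for unbalanced columns, remains open.

### 1.3 Our Approach

Scale the problem so that the current error is $1$. Up to an affine term, a convex loss is a mixture of hinges. We move the hinges that lie farther than about $d^{-1/2}$ from the current point to random positions. We replace the nearer ones by a random sample of heavier hinges. The result is convex, and minimizing it removes a constant fraction of the error. At every point, only $\widetilde O(d+n\sqrt d\,\rho)$ rows are within $\rho$ of one of their hinges.

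To justify the sampling, we need an $\ell_1$ bound on how far the sampled rows can move. After a small change to the losses, this bound holds at any point with a small gradient. We find such a point by solving a slightly better conditioned problem recursively.

We minimize the rounded function in about $\sqrt{\kappa_{\rm sum}/d}$ accelerated proximal steps. Each step is regularized toward earlier steps at several dyadic time scales. This makes straight-line forecasts of the iterates accurate at all scales. A row is read only if its forecast approaches a hinge, or if sampling entries from the columns suggests that its forecast has failed.

Several ingredients come from earlier work. The sampling rates are regularized $\ell_1$ Lewis weights, computed as in [CP15]. Their analysis uses the iterated covering argument of [BLM89, JLLS24]. Regularizing to obtain a small gradient is standard [Nes12]. Our inner solver is dual coordinate ascent [SZ13] with adaptive probabilities [CQR15]. Checking rows at dyadic times is familiar from interior point methods [BLSS20], and pulling toward old iterates resembles the negative momentum of [All17].

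### 1.4 Paper Organization

Section 2 fixes notation. Section 3 rounds the losses at a nearly stationary point, and Section 4 minimizes the rounded problem. Section 5 removes the need for a given stationary point and proves Theorem 5. Section 6 proves Corollary 6.

## 2 Notation

Unmarked norms are Euclidean, and $u_+=\max(u,0)$. Let $N$ be a large constant multiple of $n+\kappa_{\rm sum}$, and let $\ell=\log N$. The symbol $\widetilde O$ hides powers of $\ell$. A quantity is *negligible* if it is at most $N^{-c}$ for a sufficiently large constant $c$. An event holds *w.h.p.* if it fails with negligible probability.

**Normalization.** Rescale $x$ so that $\|\mathbf A\|_F^2=n$. Replace row $i$ by $k_i=\max(1,\lceil\|a_i\|^2\rceil)$ copies of $a_i/\sqrt{k_i}$, each with loss $\psi_i(\sqrt{k_i}\,z)/k_i$. This preserves $F$, $\mathbf A^\top\mathbf A$ and $1$-smoothness, and it at most doubles $n$. So we may assume
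$$\|a_i\|\le1,\qquad \|\mathbf A\|_F^2\ge n/2 .$$

Put $\beta=s\max_j\|\mathbf A_{:j}\|^2$, so that $d\beta\ge n/2$. By Cauchy–Schwarz,
$$(a_i^\top z)^2\le\pi_i(z):=s\sum_j\mathbf A_{ij}^2z_j^2,\qquad \sum_i\pi_i(z)\le\beta\|z\|^2. \tag{2.1}$$
To sample $i$ in proportion to $\pi_i(z)$, draw $j$ in proportion to $\|\mathbf A_{:j}\|^2z_j^2$ and then $i$ in proportion to $\mathbf A_{ij}^2$. With binary trees, loading $z$ takes $O(d)$ time. A sample, or a change to one coordinate of $z$, takes $\widetilde O(1)$ time.

A *$\mu$-instance* is a function $\sum_i\psi_i(a_i^\top x)+\frac\mu2\|x\|^2$ plus an affine term, where the $\psi_i$ are convex and $1$-smooth. Our budget of row operations for a $\mu$-instance is
$$W=W(\mu)=n+\sqrt{dn/\mu}+n^{2/3}(d\beta/\mu)^{1/3}.$$

We use three known facts.

* **Leverage scores** [AKK+17]. Let $\mathbf C\in\mathbb R^{(n+d)\times d}$ have full column rank, $s$-sparse rows and leverage scores $\sigma_i$. W.h.p. one can compute $u_i\in[\sigma_i,\,2\sigma_i+1/n]$ for all $i$ in time $\widetilde O\big((n+\sqrt{d\operatorname{tr}(\mathbf C^\top\mathbf C)/\lambda_{\min}(\mathbf C^\top\mathbf C)})\,s\big)$.
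* **Dual Sudakov inequality** [LT91]. Let $\|\cdot\|_*$ be a seminorm and $\xi$ a standard Gaussian vector. The Euclidean ball of radius $\varrho$ is covered by $\exp(O(\varrho^2(\mathbb E\|\xi\|_*)^2/t^2))$ balls of $\|\cdot\|_*$-radius $t$.
* **Bernstein's inequality.** Let $\Pi$ be a Poisson process with finite intensity $m$, and suppose $|g|\le b$ and $\int g^2dm\le v$. Then $|\sum_\Pi g-\int g\,dm|\le\sqrt{2vx}+bx$ with probability at least $1-2e^{-x}$.

## 3 Rounding the Losses Given a Nearly Stationary Point

In Sections 3 and 4, $F$ is a $\mu$-instance with $\mu\le1$. Fix a small absolute constant $\varepsilon_0$ and a parameter $1\le\Gamma\le\ell^{O(1)}$. Set
$$\theta=\varepsilon_0/n,\qquad r=\sqrt{\varepsilon_0/d},\qquad K=12n/d,\qquad R=5/\sqrt\mu .$$
The constants in error terms written $O(\varepsilon_0)$ are absolute.

We first spread out a small part of the curvature of each loss.

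**Lemma 7 (Padding).** For every convex $1$-smooth $\psi$ there is a convex $3$-smooth $\phi$ with $|\phi-\psi|\le42\theta$ such that every $z\in\mathbb R$ has one of two types:

* *heavy*, with $\phi''\ge\theta/(6r^2)$ almost everywhere on $[z-r,z+r]$;
* *light*, with $\int_{z-r}^{z+r}\phi''\le3\theta/r$.

The type of $z$ and the values $\phi(z),\phi'(z)$ can be computed with $O(1)$ evaluations of $\psi$ and $\psi'$.

*Proof.* Partition $\mathbb R$ into half-open cells $I$ of length $r$. Let $\nu_I$ be the measure $\psi''(t)\,dt$ on $I$, with mass $m_I$ and mean $c_I$. Ignore cells of mass zero. Put $\bar m_I=\min(m_I,\theta/r)$, and let $U_I$ be the uniform measure of mass $\bar m_I$ on $[c_I-3r,c_I+3r]$. Define
$$\phi(z)=\psi(z)+\sum_I\int(z-t)_+\Big(U_I-\frac{\bar m_I}{m_I}\nu_I\Big)(dt).$$

The two measures in each term have the same mass and mean. The term therefore vanishes when $|z-c_I|>3r$, and otherwise has absolute value at most $6\theta$. At most seven terms matter at any $z$, and each is evaluated by integration by parts. Moreover $\phi''=\sum_I\big((1-\bar m_I/m_I)\nu_I+U_I\big)$ lies between $0$ and $1+7\theta/(6r^2)\le3$.

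Call $z$ heavy if some cell meeting $[z-r,z+r]$ has $m_I\ge\theta/r$. Then $|c_I-z|\le2r$, so $U_I$ gives the lower bound. Otherwise only the measures $U_I$ contribute on $[z-r,z+r]$, and their total density is at most $7\theta/(6r^2)$. ∎

Let $\bar F$ be $F$ with each $\psi_i$ replaced by its padded version $\phi_i$. Then $|\bar F-F|\le42\varepsilon_0$.

**Definition 8 (Nearly Stationary Point).** A point $\bar x$ is *nearly stationary* if $\bar F(\bar x)-\min\bar F\le2$ and $\|\nabla\bar F(\bar x)\|\le7\sqrt{\Gamma\mu}$.

Fix such a point. Let $g=\nabla\bar F(\bar x)$, and let $H$ be the set of rows for which $a_i^\top\bar x$ is heavy. Taylor's formula gives
$$\Phi(h):=\bar F(\bar x+h)-\bar F(\bar x)=g^\top h+\sum_iD_i(a_i^\top h)+\frac\mu2\|h\|^2,$$
where
$$D_i(u)=\int\big(\operatorname{sgn}(t)u-|t|\big)_+\,\phi_i''(a_i^\top\bar x+t)\,dt.\tag{3.1}$$
Let $\Omega=\{h:\Phi(h)\le1\}$, $\Lambda=36\sqrt\Gamma$ and $S=7r\Lambda/\theta$.

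**Lemma 9.** Every $h\in\Omega$ satisfies $\|h\|\le R$, $\ \sum_iD_i(a_i^\top h)\le\Lambda$ and $\sum_{i\in H}|a_i^\top h|\le S$.

*Proof.* Since $\min\Phi\ge-2$, strong convexity gives $\|h\|\le(\sqrt6+2)/\sqrt\mu\le R$. Hence $\sum_iD_i(a_i^\top h)\le1+\|g\|R\le\Lambda$. For $i\in H$, Lemma 7 gives $D_i(u)\ge\frac{\theta}{6r}(|u|-r/2)$. Sum this over $H$ and use $n\le\Lambda/\theta$. ∎

**Lemma 10 (Weights and Covering).** In time $\widetilde O(sW)$ we can compute, w.h.p., weights $w_i\ge d/n$ for $i\in H$ with $\sum_iw_i\le36d$ and the following property. Let $\|h\|_*=\max_{i\in H}|a_i^\top h|/w_i$. For every $k\ge0$, the set $\Omega$ splits into $\exp(O(2^k\ell))$ parts of $\|\cdot\|_*$-diameter at most $20S\,2^{-k}$.

*Proof.* Define
$$\mathbf B(w)=\sum_{i\in H}\frac{a_ia_i^\top}{w_i}+\frac{S^2}{dR^2}\mathbf I,\qquad \sigma_i(w)=\frac{a_i^\top\mathbf B(w)^{-1}a_i}{w_i}.$$
The $\sigma_i(w)$ are leverage scores of a matrix with $s$-sparse rows, which we pad with zero rows to have $n+d$ rows. If $w\ge d/n$, then $S\ge nr$ gives
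$$\operatorname{tr}\mathbf B/\lambda_{\min}(\mathbf B)\le d+n^2R^2/S^2=O(d/\mu).$$
So estimates $u_i\in[\sigma_i,2\sigma_i+1/n]$ cost $\widetilde O(sW)$.

Start from $w=\mathbf 1$ and repeat $w_i\leftarrow\sqrt{w_i(u_i+d/n)}$. This preserves $w\ge d/n$. Up to a factor in $[1,\sqrt2]$, it applies the map
$$w\mapsto\Big(\sqrt{a_i^\top\mathbf B(w)^{-1}a_i+w_id/n}\Big)_{i\in H},$$
which is a $\frac12$-contraction for the distance $\|\log w-\log w'\|_\infty$. After $O(\ell)$ rounds, consecutive iterates are within a factor of $3$. At that point $(u_i+d/n)/w_i\in[1/9,9]$. Hence $\sum_iw_i\le36d$ and $\|a_i\|_{\mathbf B^{-1}}\le3w_i$. The latter gives $\|z\|_*\le3\|z\|_{\mathbf B}$ and $\mathbb E\|\mathbf B^{-1/2}\xi\|_*=O(\sqrt\ell)$.

If $z$ is a difference of two points of $\Omega$, Lemma 9 gives
$$\|z\|_{\mathbf B}^2\le2S\|z\|_*+4S^2/d.$$
Together with $\|z\|_*\le3\|z\|_{\mathbf B}$, this implies $\|z\|_*\le20S$.

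Now take a part of diameter at most $\delta$. If $\delta\ge S/d$, it lies in a $\mathbf B$-ball of radius $\sqrt{6S\delta}$. The dual Sudakov inequality splits it into $\exp(O(S\ell/\delta))$ parts of diameter $\delta/2$. If $\delta<S/d$, a volume argument gives $\exp(O(d))\le\exp(O(S/\delta))$ such parts. Multiply these counts over $\delta=20S,10S,\dots$. ∎

The rounded losses are built from the smoothed hinge
$$\operatorname{ramp}_q(u)=\max_{0\le\alpha\le q}\Big(\alpha u-\frac{\alpha^2}{2K}\Big),\qquad q\Big(u-\frac q{2K}\Big)_+\le\operatorname{ramp}_q(u)\le q\,u_+ .\tag{3.2}$$
A *ramp of mass $q$ at $t\ne0$* is the function $u\mapsto\operatorname{ramp}_q(\operatorname{sgn}(t)u-|t|)$. Its second derivative is $K$ on an interval of length $q/K$ with one end at $t$, and zero elsewhere. We call this closed interval its *bend*.

> **Algorithm 1: $\mathtt{Round}(\bar x)$**
>
> 1. Compute $w$ by Lemma 10. Set $\eta=\varepsilon_0^2/(\Lambda^2\ell^3)$ and $q_i=\eta\theta/(rw_i)$ for $i\in H$.
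> 2. *Moved ramps.* For each row $i$, sign $\varsigma$ and $0\le k\le\lceil\log_2(R/r)\rceil$, let $q$ be the integral of $\phi_i''(a_i^\top\bar x+\varsigma t)$ over $(2^kr,2^{k+1}r]$. If $k=0$ and $i\notin H$, integrate over $(0,2r]$ instead. Place a ramp of mass $q$ at $\varsigma t$, with $t$ uniform in $[2^kr/4,\,2^kr/2]$.
> 3. *Sampled ramps.* For $i\in H$, let $\nu_i$ be the density $\phi_i''(a_i^\top\bar x+t)$ on $[-r,r]$, averaged over each of $2n$ equal cells. Place a ramp of mass $q_i$ at each point of a Poisson process of intensity $\nu_i/q_i$.
> 4. Let $f_i$ be the sum of the ramps of row $i$.
>
> **Output:** $\Psi(h)=g^\top h+\sum_if_i(a_i^\top h)+\frac\mu2\|h\|^2$.

All random choices are independent. We say that row $i$ is *$\rho$-close at $h$* if $a_i^\top h$ is within distance $\rho$ of a bend of $f_i$.

**Theorem 11 (Rounding).** There is $\chi=\widetilde O(n\sqrt d)$ such that, w.h.p., Algorithm 1 runs in time $\widetilde O(sW)$ and the following hold.

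1. For all $h\in\Omega$, $\ \Phi(h)-O(\varepsilon_0)\le\Psi(h)\le\frac18\Phi(8h)+O(\varepsilon_0)$.
2. For all $\|h\|\le N^2$ and $\rho\ge0$, at most $\chi\rho+\widetilde O(d)$ rows are $\rho$-close at $h$.
3. Each $f_i$ is $\hat K$-smooth with $\hat K=O(K\ell)$, and $\sum_{i\in H}1/q_i\le\chi$.

*Proof.* We have $q_i\le\eta r$ and $\sum_i1/q_i\le36n/(\eta r)$. Let $\chi$ be a large constant multiple of $n/(\eta r)$. The total Poisson intensity is $O(n/\eta)$, and w.h.p. so is the number of sampled ramps. Each is drawn by choosing a cell by binary search on $\phi_i'$ and then a uniform point in that cell. This gives the running time.

*Part 1, moved ramps.* A moved ramp of index $k$ has $q\le6\cdot2^kr$, so $q/K\le2^kr/2$. Take $\varsigma=1$; the other sign is symmetric. By (3.2), the ramp lies between $q(u-2^kr)_+$ and $q(u-2^kr/4)_+$. For $t\in(2^kr,2^{k+1}r]$,
$$(u-t)_+\le(u-2^kr)_+,\qquad (u-2^kr/4)_+\le\tfrac18(8u-t)_+ .$$
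For $k=0$ and $t\in(0,r]$, the second inequality still holds and the first fails by at most $r$. This case occurs only for light rows, and it costs at most $3\theta$ per row. Hinges with $|t|>R$ vanish on $\Omega$, and omitting them only helps the upper bound. So the moved ramps satisfy the claimed inequalities relative to their part of (3.1).

*Part 1, sampled ramps.* For $i\in H$ and $|t|\le r$, put
$$e_h(i,t)=q_i\big(\operatorname{sgn}(t)a_i^\top h-|t|\big)_+ .$$
Let $\Pi$ be the joint Poisson process and $m$ its intensity. Averaging over cells moves each hinge by at most $r/n$. Thus $\int e_h\,dm$ is within $6r^2\le6\varepsilon_0$ of the remaining part of $\sum_iD_i(a_i^\top h)$, and it is at most $2\Lambda$ on $\Omega$. By (3.2), the sum of the sampled ramps is within $O(n/\eta)\cdot(\eta r)^2/K=O(\varepsilon_0)$ of $\sum_\Pi e_h$. Every hinge also satisfies $(u-|t|)_+\le\frac18(8u-|t|)_+$. It therefore suffices to show
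$$\sup_{h\in\Omega}\Big|\sum_\Pi e_h-\int e_h\,dm\Big|=O(\varepsilon_0).\tag{3.3}$$

Let $\delta_k=20S\,2^{-k}$. Choose a representative of each part in Lemma 10, using the representative $0$ at level $0$. Let $h^{(k)}$ represent the level-$k$ part containing $h$, and define
$$e^{(k)}(i,t)=q_i\big(\operatorname{sgn}(t)a_i^\top h^{(k)}-|t|-w_i\delta_k\big)_+ .$$
Since $q_iw_iS=7\eta\Lambda$,
$$e^{(0)}=0,\qquad e_h-280\,\eta\Lambda2^{-k}\le e^{(k)}\le e_h .$$
Consequently $|e^{(k)}-e^{(k-1)}|\le\min(e_h,\,560\,\eta\Lambda2^{-k})$, and
$$\int(e^{(k)}-e^{(k-1)})^2dm=O(\eta\Lambda^22^{-k}).$$

As $h$ ranges over $\Omega$, there are $\exp(O(2^k\ell))$ such increments. By Bernstein's inequality, w.h.p. each has a Poisson sum within $O(\Lambda\sqrt{\eta\ell})$ of its mean. After $O(\ell)$ levels, the remainder $e_h-e^{(k)}$ has negligible sum and mean. The total deviation is $O(\Lambda\sqrt{\eta\ell^3})=O(\varepsilon_0)$, which proves (3.3).

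*Part 2.* Fix $h$ and $\rho$. A sampled ramp makes row $i$ close with probability at most $6\rho/q_i+6/K$. A moved ramp of index $k$ does so with probability at most $8\rho/(2^kr)+24/K$. So the expected number of close rows is $O(n\rho/(\eta r)+d\ell)$.

The rows are independent. A Chernoff bound gives the same bound on the actual number, except with probability $e^{-Cd\ell}$ for any desired constant $C$. Take a union bound over a net of the ball with negligible mesh, and over dyadic $\rho$ between the mesh and $r$. Since $\|a_i\|\le1$, this covers all $h$. For $\rho\ge r$ the claim is trivial.

*Part 3.* The bends of the moved ramps of a row overlap at most three times. A sampled bend has length at most $q_i$, and the intensity is at most $3/q_i$. So w.h.p. no point lies in more than $O(\ell)$ sampled bends of one row. ∎

For small $\varepsilon_0$, Part 1 gives $\Psi>\varepsilon_0$ on the boundary of $\Omega$. Since $\Psi$ is convex and $\Psi(0)=0$,
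$$\{h:\Psi(h)\le\varepsilon_0\}\subseteq\Omega .\tag{3.4}$$
In particular, the minimizer $u$ of $\Psi$ satisfies $\|u\|\le R$ and $\Psi(u)\ge-3$.

## 4 Minimizing the Rounded Problem

Assume the conclusions of Theorem 11. This section proves the following.

**Theorem 12.** W.h.p., in time $\widetilde O(sW)$, we can find $\hat h$ with $\Psi(\hat h)\le\min\Psi+\varepsilon_0$.

Let $T=2^J$ be the least power of two that is at least $(10/\varepsilon_0)\sqrt{n/(d\mu)}$. Put
$$\tau=\frac5{\varepsilon_0T}\le\frac12,\qquad \lambda_0=\frac1{\tau^2(J+1)R^2},\qquad \rho_0=\Big(\frac{\beta\tau^2R^2}{T\chi}\Big)^{1/3},\qquad \rho_j=2^j\rho_0 .$$
Then $\hat K/\lambda_0=\widetilde O(1)$. Also $\beta\tau^2R^2$ is at least a constant, because $d\beta\ge n/2$. Substituting the parameters gives
$$Td+T\chi\rho_0+\frac{\beta\tau^2R^2}{\rho_0^2}+\frac1{\rho_0^2}=\widetilde O(W).\tag{4.1}$$

> **Algorithm 2: $\mathtt{SolveRounded}(\Psi)$**
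>
> Set $h_0=v_0=0$. For $k=1,\dots,T$:
>
> 1. Find $h_k$ at which the following function has negligible gradient:
> $$\Psi(h)+\frac{\lambda_0}2\sum_{j\ge0:\ 2^j\mid k}\big\|h-(1-\tau)h_{k-1}-\tau v_{k-2^j}\big\|^2 .$$
> 2. Define $v_k$ by $h_k=(1-\tau)h_{k-1}+\tau v_k$.
>
> **Output:** $\hat h=\frac1T\sum_{k=1}^Th_k$.

We first analyze the iterates, then the cost of one step, and finally the cost of tracking the rows. Define
$$V=\sum_{k=1}^T\sum_{j:\,2^j\mid k}\|v_k-v_{k-2^j}\|^2,\qquad B_k=\Psi(h_{k-1})-\Psi(h_k)-\nabla\Psi(h_k)^\top(h_{k-1}-h_k).$$

**Lemma 13.** We have $\Psi(\hat h)\le\min\Psi+\varepsilon_0$, $\ \sum_kB_k\le10$ and $V\le20(J+1)R^2$. All iterates have norm $O(\ell R)$.

*Proof.* Let $u$ minimize $\Psi$, and put $\Delta_k=\Psi(h_k)-\Psi(u)$. Convexity gives
$$\Delta_k\le(1-\tau)(\Delta_{k-1}-B_k)+\tau\nabla\Psi(h_k)^\top(v_k-u).$$
By Step 1, $\nabla\Psi(h_k)=-\lambda_0\tau\sum_j(v_k-v_{k-2^j})+e_k$ with $\|e_k\|$ negligible. For each $j$,
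$$-2(v_k-v_{k-2^j})^\top(v_k-u)=\|v_{k-2^j}-u\|^2-\|v_k-u\|^2-\|v_k-v_{k-2^j}\|^2 .$$
For fixed $j$, the first two terms telescope over the multiples of $2^j$. Also $v_k$ is a sum of at most $J+1$ increments counted in $V$, so $\|v_k\|\le\sqrt{(J+1)V}$. Summing over $k$ and using $\Delta_0\le3$,
$$\tau\sum_{k=1}^T\Delta_k+\frac12\sum_kB_k+\frac V{2(J+1)R^2}\le\frac72+\tau T\max_k\|e_k\|\Big(R+\sqrt{(J+1)V}\Big).$$
The last term is at most $1+V/(4(J+1)R^2)$. The claims follow from this inequality and $\tau T=5/\varepsilon_0$. ∎

**Lemma 14 (One Step).** Let $p,c\in\mathbb R^d$ and $\lambda\ge\lambda_0$, and let $z_*$ minimize
$$P_\lambda(z)=c^\top z+\sum_if_i(a_i^\top(p+z))+\frac\lambda2\|z\|^2 .$$
Suppose we are given $G=\nabla P_\lambda(0)$ and a set $C$ containing every row that is $\rho_0$-close at $p$. Then w.h.p. we can find $z$ with $\|z-z_*\|$ negligible in time
$$\widetilde O\big(d+s(1+|C|+\beta\|z_*\|^2/\rho_0^2)\big).$$
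Here $\widetilde O$ also hides powers of $\log(2+\|G\|)$.

*Proof.* Write $\tilde f_i(u)=f_i(a_i^\top p+u)$. For $\nu\ge\lambda$, define the dual objective and its primal point by
$$Q_\nu(y)=-\sum_i\tilde f_i^*(y_i)-\frac{\|c+\mathbf A^\top y\|^2}{2\nu},\qquad z_\nu(y)=-\frac{c+\mathbf A^\top y}{\nu}.$$
With $\gamma_i(z,y)=\tilde f_i(a_i^\top z)+\tilde f_i^*(y_i)-y_ia_i^\top z\ge0$, we have
$$P_\nu(z)-Q_\nu(y)=\sum_i\gamma_i(z,y)+\frac\nu2\|z-z_\nu(y)\|^2 .\tag{4.2}$$

*Coordinate steps.* Let $z=z_\nu(y)$ and $\delta=\tilde f_i'(a_i^\top z)-y_i$. The function $\tilde f_i^*$ is $1/\hat K$-strongly convex. So for $t\in[0,1]$, adding $t\delta$ to $y_i$ raises $Q_\nu$ by at least
$$t\gamma_i(z,y)+\frac{t(1-t)\delta^2}{2\hat K}-\frac{t^2\delta^2}{2\nu}.$$
For $t=\nu/(\nu+\hat K)$ the last two terms cancel. Exact maximization over $y_i$ therefore gains at least $\gamma_i/\ell^{O(1)}$. It takes time $\widetilde O(s)$, by binary search over the quadratic pieces of $f_i$.

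*Sampling.* Initialize $y_i=\tilde f_i'(0)$ implicitly, so that $c+\mathbf A^\top y=G$. Keep a list of rows, initially $C$. Give every listed row a Poisson clock of rate $1$. Give every row a further clock of rate $\pi_i(z)/\rho_0^2$, where $z=z_\nu(y)$ is the current point. When a clock of row $i$ rings, maximize over $y_i$ and add $i$ to the list. The sampler of Section 2 simulates each ring in time $\widetilde O(s)$.

An unlisted row has $y_i=\tilde f_i'(0)$, and its $\tilde f_i$ is affine on $[-\rho_0,\rho_0]$. So if $\gamma_i>0$, then $|a_i^\top z|>\rho_0$, and its rate is at least $1$ by (2.1). By (4.2), $\sum_i\gamma_i$ is at least the dual error $\max Q_\nu-Q_\nu(y)$. The expected dual error thus decays exponentially at rate $\ell^{-O(1)}$. It is w.h.p. negligible after polylogarithmic clock time.

*Keeping $z$ small.* Begin with $\nu=2^m\lambda$ so large that $\|G\|^2/(2\nu)$ is negligible. By (4.2) at $z=0$, this bounds the initial dual error. Repeatedly halve $\nu$ and run the clocks for the time above, until $\nu=\lambda$.

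Let $z_\nu^*$ minimize $P_\nu$. Its norm is non-increasing in $\nu$, so $\|z_\nu^*\|\le\|z_*\|$. By (4.2), the dual error is always at least $\frac\nu2\|z_\nu(y)-z_\nu^*\|^2$. Hence a stage ends with $z=z_\nu(y)$ negligibly far from $z_\nu^*$. By smoothness, its duality gap is then negligible too.

Halving $\nu$ doubles $z_\nu(y)$. By (4.2), the next stage therefore starts with dual error at most $\frac\nu4\|z\|^2$ plus a negligible amount. The dual error never increases within a stage. So all iterates of that stage have norm at most $2\|z_*\|$ plus a negligible amount.

By (2.1), the further clocks ring $\widetilde O(1+\beta\|z_*\|^2/\rho_0^2)$ times in total, w.h.p. The list grows by at most this amount, and each listed row rings $\widetilde O(1)$ times. Each stage also costs $O(d)$ to set up. ∎

It remains to supply $C$ and $G$ without reading every row. A *window of level $j$* is an interval $I=[t_0,t_2]\subseteq[0,T]$ with $2^j\mid t_0$ and $t_2=t_0+2^j$. If $j\ge1$, its midpoint $t_1$ splits it into two *children*. Its *forecast* is
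$$p_I(t)=v_{t_0}+(1-\tau)^{t-t_0}(h_{t_0}-v_{t_0}).$$
The forecast is known at time $t_0$ and moves monotonically along a line.

Put $\delta_I=\tau2^j\max_{k\in I}\|v_k-v_{t_0}\|$. Unrolling Step 2 of Algorithm 2 gives
$$\|h_t-p_I(t)\|\le\delta_I\quad(t\in I),\qquad \|p_{I'}(t)-p_I(t)\|\le\delta_I\quad(t\in I',\ I'\text{ a child of }I).\tag{4.3}$$
Each $v_k-v_{t_0}$ is a sum of at most $J+1$ increments counted in $V$, all inside $I$. So Lemma 13 and (4.1) give, for every level $j$,
$$\sum_{I\text{ of level }j}\frac{\beta\delta_I^2}{\rho_j^2}\le\frac{\beta\tau^2(J+1)V}{\rho_0^2}=\widetilde O(W).\tag{4.4}$$
Theorem 11(2) and (4.1) give, for every $j$,
$$\#\{(i,t):\ 2^j\mid t,\ \text{row }i\text{ is }2\rho_j\text{-close at }h_t\}=\widetilde O(W).\tag{4.5}$$

Call a pair $(i,k)$ *busy* if the segment from $a_i^\top h_{k-1}$ to $a_i^\top h_k$ meets a bend of $f_i$.

**Lemma 15.** There are $\widetilde O(W)$ busy pairs.

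*Proof.* By (4.5), we may discard the pairs whose row is $\rho_0$-close at $h_{k-1}$ or $h_k$. For each remaining pair, the segment contains a whole bend, and both of its ends are farther than $\rho_0$ from that bend.

*Sampled ramps.* By Theorem 11(3), at most $\chi\rho_0$ rows have $q_i\le\rho_0$. They account for at most $T\chi\rho_0$ pairs. Any other such pair contributes at least $q_i\rho_0\ge\rho_0^2$ to the Bregman divergence $B_k$. So there are at most $10/\rho_0^2$ of these. Both counts are $\widetilde O(W)$ by (4.1).

*Moved ramps.* For a ramp at $b$ in row $i$, record whether $a_i^\top h_t>b$. Let $X_j$ count the changes of this bit along $t=0,2^j,2\cdot2^j,\dots,T$, summed over all moved ramps. We need to bound $X_0$, and we know $X_J=O(n\ell)$.

Inserting the midpoint of a level-$j$ window $I$ increases the count only if the bit agrees at $t_0$ and $t_2$ and differs at $t_1$. The increase is then two. By (4.3), $h_{t_1}$ is a convex combination of $h_{t_0}$ and $h_{t_2}$ plus a vector $z_I$ with $\|z_I\|\le2\delta_I$. In the event just described,
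$$|a_i^\top h_{t_1}-b|\le|a_i^\top z_I|.$$
So either row $i$ is $\rho_j$-close at $h_{t_1}$, or it is one of at most $4\beta\delta_I^2/\rho_j^2$ rows with $|a_i^\top z_I|>\rho_j$. Each row has $O(\ell)$ moved ramps. Hence (4.4) and (4.5) give $X_{j-1}-X_j=\widetilde O(W)$. Sum over $j$. ∎

*Proof of Theorem 12.* The accuracy follows from Lemma 13, so we only need to implement Algorithm 2.

For a window $I$ of level $j$, let $C_I$ be the set of rows whose forecast segment, from $a_i^\top p_I(t_0)$ to $a_i^\top p_I(t_2)$, comes within $\rho_j$ of a bend. For every other row, $f_i'$ is constant on the $\rho_j$-neighborhood of that segment. When $I$ begins, we compute
$$C_I\qquad\text{and}\qquad G_I=\sum_{i\notin C_I}f_i'(a_i^\top h_{t_0})\,a_i .$$
For the root window, we do this directly in time $\widetilde O(ns)$.

*From a window to a child.* Let $I'$ be a child of $I$. For each of the two endpoints $t$ of $I'$, let $z=p_{I'}(t)-p_I(t)$. Draw $\widetilde O(1+\beta\|z\|^2/\rho_{j-1}^2)$ fresh samples in proportion to $\pi_i(z)$. By (2.1), w.h.p. they include every row with $|a_i^\top z|>\rho_{j-1}$.

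Consider a row that is neither sampled nor in $C_I$. Its new segment lies within $\rho_{j-1}$ of its old one. Since $\rho_j=2\rho_{j-1}$, the row is not in $C_{I'}$ and its slope is unchanged. We therefore obtain $C_{I'}$ and $G_{I'}$ by reading only $C_I$ and the sampled rows. By (4.3), this takes time
$$\widetilde O\big(d+s(1+|C_I|+\beta\delta_I^2/\rho_j^2)\big).\tag{4.6}$$

*One step.* At the window $I=[k-1,k]$, substitute $h=p_I(k)+z$ in Step 1. Up to a constant, the objective becomes $P_\lambda(z)$ for some $\lambda\ge\lambda_0$. The pair $(C_I,G_I)$ supplies the inputs of Lemma 14, and $\|z_*\|$ exceeds $\delta_I$ by at most a negligible amount. By Lemma 13, $\|G\|\le N^{O(1)}$. So the step also costs (4.6), with $j=0$.

*Total cost.* Let $i\in C_I$. At most $\beta\delta_I^2/\rho_j^2$ rows have $|a_i^\top(h_{t_2}-p_I(t_2))|>\rho_j$. If $i$ is not one of them, the segment from $a_i^\top h_{t_0}$ to $a_i^\top h_{t_2}$ comes within $2\rho_j$ of a bend. Then row $i$ is $2\rho_j$-close at an endpoint of $I$, or is busy at some step of $I$.

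By (4.4), (4.5) and Lemma 15, the sets $C_I$ of each level have total size $\widetilde O(W)$. Summing (4.6) over the fewer than $2T$ windows gives $\widetilde O(sW)$. ∎

## 5 ERM Algorithm Without a Nearly Stationary Point

One accurate proximal step produces a nearly stationary point. That step is itself an instance with a $\Gamma$ times larger ridge term, so we solve it recursively. For a suitable polylogarithmic $\Gamma$, the cost decreases geometrically with the depth.

> **Algorithm 3: $\mathtt{Improve}(F,x_0,\mathcal E)$**, for a $\mu$-instance $F$ with $F(x_0)-\min F\le\mathcal E$
>
> 1. If $\mu\ge1$, run SVRG and return its output.
> 2. Rescale so that $\mathcal E=1$, replacing $F(x)$ by $F(\sqrt{\mathcal E}x)/\mathcal E$. Let $\bar F$ be the padded function.
> 3. Let $P(x)=\bar F(x)+\frac{(3\Gamma-1)\mu}2\|x-x_0\|^2$. By $O(\ell)$ recursive calls on the $\Gamma\mu$-instance $P/3$, find $\bar x$ with $P(\bar x)-\min P\le\min(\varepsilon_0,\mu/n)$.
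> 4. Let $\hat h=\mathtt{SolveRounded}(\mathtt{Round}(\bar x))$.
>
> **Output:** $\bar x+\hat h$, in the original scale.

**Lemma 16.** For a suitable $\Gamma=O(\ell^3)$, Algorithm 3 w.h.p. runs in time $\widetilde O(sW(\mu))$ and returns $x$ with $F(x)-\min F\le0.9\,\mathcal E$.

*Proof.* If $\mu\ge1$, the finite sum has condition number $O(n)$. SVRG [JZ13] then reaches negligible expected relative error in $\widetilde O(n)$ steps. A step costs $O(s)$ if, within an epoch, the iterate is stored as a linear combination of a fixed vector and a sparsely updated vector.

Now let $\mu<1$, and argue by induction on the depth. The rescaling in Step 2 preserves the class of $\mu$-instances. We have
$$P(x_0)-\min P\le\bar F(x_0)-\min\bar F\le1+84\varepsilon_0 .$$
So the recursive calls start from a known error bound, and $O(\ell)$ of them suffice. Their output satisfies $P(\bar x)-\min\bar F\le1+85\varepsilon_0\le2$. Hence
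$$\Delta:=\bar F(\bar x)-\min\bar F\le1+85\varepsilon_0,\qquad (3\Gamma-1)\mu\|\bar x-x_0\|\le2\sqrt{3\Gamma\mu}.$$
Since $P$ is $(3n+3\Gamma\mu)$-smooth, we also have $\|\nabla P(\bar x)\|^2\le12\Gamma\mu$. It follows that $\|\nabla\bar F(\bar x)\|\le7\sqrt{\Gamma\mu}$, so $\bar x$ is nearly stationary.

Let $h_*$ minimize $\Phi$, so that $\Phi(h_*)=-\Delta$. The point $h_*/8$ lies in $\Omega$, and by (3.4) so does $\hat h$. Theorems 11 and 12 give
$$\Phi(\hat h)\le\Psi(\hat h)+O(\varepsilon_0)\le\Psi(h_*/8)+O(\varepsilon_0)\le-\Delta/8+O(\varepsilon_0).$$
Therefore $F(\bar x+\hat h)-\min F\le\frac78+O(\varepsilon_0)\le0.9$ for small $\varepsilon_0$.

For the running time, recall that a padded loss costs $O(1)$ evaluations of the original loss. So there is an absolute constant $C$, independent of $\Gamma$, such that
$$\operatorname{Time}(\mu)\le C\ell\cdot\operatorname{Time}(\Gamma\mu)+\widetilde O(sW(\mu)).$$
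Take $\Gamma=(2C\ell)^3$ and write $W'=W-n$. Then $W'(\Gamma\mu)\le W'(\mu)/(2C\ell)$. Every instance in the recursion has parameter $\mu'\le\Gamma$, and $d\beta\ge n/2$ gives $n=\widetilde O(W'(\mu'))$. Thus depth $k$ costs $2^{-k}\,\widetilde O(sW(\mu))$ in total. There are $N^{O(1)}$ calls, so a union bound covers all failure events. ∎

*Proof of Theorem 5.* Let $x$ be the current point, $\Delta=F(x)-\min F$, and $x_*$ the nearest minimizer. The function $F_x=F+\frac\mu2\|\cdot-x\|^2$ is a $(\lambda+\mu)$-instance. Evaluating it at $(x+x_*)/2$ gives
$$\min F_x\le\min F+\tfrac12\Delta+\tfrac\mu8\|x-x_*\|^2\le\min F+\tfrac34\Delta .$$

Set $\mathcal E=2\|\nabla F(x)\|^2/\mu$. Convexity and quadratic growth give $\Delta\le\mathcal E$. Smoothness gives $\mathcal E\le4(\kappa_{\rm sum}+1)\Delta$. Since $F_x(x)-\min F_x\le\Delta\le\mathcal E$, we may apply Algorithm 3 to $F_x$. After $O(\ell)$ calls we have, w.h.p., a point $x'$ with $F(x')-\min F\le\frac78\Delta$.

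Abort a round if it exceeds its time bound, and accept $x'$ only if it lowers $F$. By a Chernoff bound, $O(\ell+\log\epsilon^{-1})$ rounds suffice w.h.p. Each costs $\widetilde O(sW(\mu))$. Finally, $n/\mu\le2\kappa_{\rm sum}$ and $d\beta/\mu=s\kappa_{\rm col}$, which gives the stated running time. ∎

## 6 Extension to Lipschitz Losses

*Proof of Corollary 6.* Replace each $\psi_i$ by its Moreau envelope with parameter $\epsilon$. The envelope is convex, $1$-Lipschitz, $1/\epsilon$-smooth and within $\epsilon/2$ of $\psi_i$. Its value and derivative are available from the proximal map. Add $\frac\epsilon2\|x\|^2$ to the average of the envelopes. An $\epsilon$-minimizer of the resulting function has $f$-value at most $\min_{\|u\|\le1}f(u)+2\epsilon$.

Since $\|\mathbf A\|_F^2\le n$, the average of the envelopes is $1$-Lipschitz. The error at $x_0=0$ is therefore at most $1/(2\epsilon)$. Multiplying the function by $n\epsilon$ gives an ERM problem with $\lambda=\mu=n\epsilon^2$, so $\kappa_{\rm sum}\le\kappa_{\rm col}\le\epsilon^{-2}$. Apply Theorem 5 with relative accuracy $\epsilon^2$, and rescale $\epsilon$ by a constant. ∎
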